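# Pivoting on Perturbed Linear Constraints: The Exponent 1/3 for Monotone Rules on Adaptively Chosen Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplex-based decision procedure works on subsystems of a pool of constraints, selected after the coefficients are known, and it often uses Bland's rule. The polynomial average-case and smoothed bounds for simplex cover neither feature. We consider $m$ constraints in $d$ variables whose matrix entries are independent, have density at most $\phi$, and satisfy a fixed exponential moment bound. For any fixed right-hand side and objective, we prove that the longest sequence of strictly improving pivots has expected length at most $(m\phi)^{O(d^{1/3})}$. Thus, for polynomial $m$ and $\phi$ and nonzero right-hand sides, every primal or dual pivot rule is subexponential on all subsystems at once. The exponent $1/3$ is optimal. With probability at least $0.99$, a Gaussian pool with $m\ge 2d$ and $d$ large contains a subsystem on which Bland's and Dantzig's rules take $2^{\Omega(d^{1/3})}$ pivots from a suitable starting basis.

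## 1 Introduction

Decision procedures for linear arithmetic are usually built on the simplex method. Rueß and Shankar [18], who give an online procedure of this kind, cite the polynomial average-case behavior of simplex as its advantage over elimination methods. The theorems behind this observation concern a single random linear program. A theorem prover departs from that setting in three ways:

1. It asserts and retracts constraints from a pool. The current subsystem depends on the coefficients, so it is not random even if the pool is.
2. It starts from whichever basis the earlier assertions have left behind.
3. It uses Bland's rule or a heuristic, whereas the known analyses use parametric rules.

We determine how much of the probabilistic guarantee survives. Suppose that every entry of the $m\times d$ constraint matrix is independently perturbed, with density at most $\phi$. An adversary then chooses the subsystem, the starting basis, and every pivot, subject only to strict improvement of the objective. The expected number of pivots is at most $(m\phi)^{O(d^{1/3})}$ (Theorem 1). Conversely, any prescribed small tableau occurs, to high precision, in some subsystem of a Gaussian pool (Theorem 3). This gives a lower bound of $2^{\Omega(d^{1/3})}$ for Bland's and Dantzig's rules (Theorem 2). For Gaussian pools with $2d\le m\le d^{O(1)}$, the answer is therefore $\exp(d^{1/3+o(1)})$.

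The upper bound comes from balancing two costs. Let $k\approx d^{1/3}$. There are at most $m^{k^3}$ bases, so the adversary can find about $k^3\log m$ bits of numerical coincidence. We show that a long improving path forces $k^2$ independent coincidences, each worth a large multiple of $k\log(m\phi)$ bits. The difficulty is that they occur at bases far from one another, and a union bound cannot afford to list those bases. We overcome it by showing that a part of the path with few new coincidences can be located cheaply from the old ones.

**Related Work.** Borgwardt [7] and Adler and Megiddo [1], among others, proved polynomial average-case bounds for parametric rules. Spielman and Teng [19] proved a polynomial smoothed bound for the shadow vertex rule, which has since been much improved [5, 9, 13]. In these results the subsystem is not chosen after the perturbation. The worst-case bounds of order $\exp(O(\sqrt{d\log m}))$ of Kalai [14] and of Matoušek, Sharir, and Welzl [16] apply to particular randomized rules. Dantzig's and Bland's rules are exponential in the worst case [3, 15], and Bland's rule remains so if only the nonzero entries are perturbed [4]. We know of no earlier subexponential smoothed bound for either rule, or for all rules together.

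Bounds on all improving sequences are known for local max-cut [2, 11]. From that work we take the idea of weighing the rank of a set of small improvements against a union bound. The improvements there are linear in the random data, whereas ours are quotients of determinants. The bounded-density model follows Beier and Vöcking [6]. The lower bound combines the Klee–Minty cube [15] with a second moment calculation for a distribution studied by Chikuse [8].

## 2 Preliminaries

Let $A$ be a real $m\times d$ matrix with rows $a_1,\dots,a_m$, where $m\ge d$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^d$. The *slack* of constraint $e$ at $x$ is $b_e-a_e\cdot x$. Norms and distances of vectors and matrices are Euclidean, and $v|_I$ is the restriction of $v$ to the coordinates in $I$.

A *basis* is a set $B$ of $d$ constraints. Their slacks are the independent variables of a tableau. The submatrix $A_B$ will always be invertible. We write

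$$x_B=A_B^{-1}(b|_B),\qquad s_B=b-Ax_B,\qquad \mathrm{val}(B)=c\cdot x_B .$$

The vector $y_B\in\mathbb R^m$ of *multipliers* is supported on $B$ and satisfies $A^Ty_B=c$. Note that $s_B$ vanishes on $B$. The *distance* between bases $B$ and $B'$ is $|B\setminus B'|$, and a *pivot* is a move of distance one.

A *monotone path* is a sequence of bases, joined by pivots, with strictly increasing values. We do not require feasibility. The *height* $H(A,b,c)$ is the largest number of pivots in a monotone path. A *segment* is a contiguous part of a path, and its *range* is its last value minus its first.

For $i\in B$, let $u_{B,i}$ be the column of $A_B^{-1}$ indexed by $i$. For $f\notin B$, let $z_{B,f}$ be the vector $z$ supported on $B\cup\{f\}$ with $z(f)=1$ and $A^Tz=0$. Then $y_B(i)=c\cdot u_{B,i}$ and $s_B(f)=b\cdot z_{B,f}$. Let $P_B$ be the $m\times m$ matrix of the map $w\mapsto AA_B^{-1}(w|_B)$.

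**Proposition 1.** *Let $B,B'$ be bases, $i\in B$, $f\notin B$, $u=u_{B,i}$, $z=z_{B,f}$, and $\pi=a_f\cdot u$.*

1. *$\mathrm{val}(B')-\mathrm{val}(B)=\sum_{e\in B'\setminus B}y_{B'}(e)s_B(e)$.*
2. *If $B'=B-i+f$, then $\mathrm{val}(B')-\mathrm{val}(B)=y_B(i)s_B(f)/\pi$ and $P_{B'}-P_B=Auz^T/\pi$.*
3. *As functions of $A$, $y_B(i)$ has gradient $-y_Bu^T$ and $s_B(f)$ has gradient $-zx_B^T$.*

*Proof.* For (1), expand $y_{B'}\cdot(b-Ax_B)$. For (2), note that $x_{B'}=x_B+u\,(z\cdot b)/\pi$ for every $b$. For (3), use $d(A_B^{-1})=-A_B^{-1}(dA_B)A_B^{-1}$. ∎

The next fact is the standard maximum-volume argument.

**Proposition 2.** *Let $Y\subseteq\mathbb R^q$ be a subspace of dimension at most $r$, and let $I$ be a set of coordinates. There is an $I_0\subseteq I$ with $|I_0|\le r$ such that $\|y|_I\|\le\sqrt{qr}\,\|y|_{I_0}\|$ for all $y\in Y$.*

*Proof.* Write a basis of $Y|_I$ as the columns of a matrix, and let $I_0$ index a square submatrix of full size and largest absolute determinant. By Cramer's rule, each row is a combination of the rows in $I_0$ with coefficients in $[-1,1]$. ∎

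We use three classical results.

- *Sign patterns* [17, 20]: $s$ real polynomials of degree at most $D$ in $v\ge1$ variables realize at most $(2+sD)^{O(v)}$ sign vectors in $\{-,0,+\}^s$.
- *Bézout's bound*: $v$ polynomial equations of degree at most $D$ in $v$ variables have at most $D^v$ nonsingular solutions.
- *The area formula* [12]: if $\Phi$ is a smooth map from an open subset of $\mathbb R^v$ to $\mathbb R^v$, then $\int_E|\det D\Phi|=\int|E\cap\Phi^{-1}(w)|\,dw$ for measurable $E$ in its domain.

**Perturbations.** For $\phi\ge1$, a random matrix $A$ is *$\phi$-perturbed* if its entries are independent, have densities bounded by $\phi$, and satisfy $\mathbb E\exp|A_{ej}|\le9$. For example, adding Gaussian noise of standard deviation $\sigma\le1$ to a matrix with entries in $[-1,1]$ gives a $(1/\sigma)$-perturbed matrix. The vectors $b$ and $c$ are fixed. Random vectors independent of $A$ are covered by conditioning.

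For the upper bound we put

$$n=m\phi,\qquad \nu=\min(d,m-d),\qquad k=\lceil\nu^{1/3}\rceil,\qquad R=k^2 .$$

There are at most $m^\nu\le n^{k^3}$ bases, so the bound is trivial for $\nu\le8$. We therefore assume $\nu\ge9$ in its proof. Then $k\ge3$, $R\le\nu$, $n\ge18$, and $k^3\le2n$. All implied constants are absolute.

Each minor $p$ of $\left(\begin{smallmatrix}A&b\\c^T&0\end{smallmatrix}\right)$ is a polynomial of degree at most one in each entry of $A$. Let $\kappa(p)$ be its largest absolute coefficient. We call $A$ *regular* if its entries are at most $n^3$ in absolute value and every minor that is not the zero polynomial satisfies

$$\bigl|\ln|p(A)|-\ln\kappa(p)\bigr|\le n^5 .$$

In particular, a regular matrix has $\|A\|\le n^4$ and every $A_B$ is invertible.

**Proposition 3.** *A $\phi$-perturbed matrix is regular with probability at least $1-n^{-k^3}$.*

*Proof.* An entry exceeds $n^3$ in absolute value with probability at most $9e^{-n^3}$. If none does, then $|p(A)|\le\kappa(p)(1+n^3)^{n^2}$, which gives the upper estimate.

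For the lower estimate, substitute the entries one at a time. If the largest absolute coefficient is currently $\kappa$, then substituting $\xi$ produces a coefficient $\alpha\xi+\beta$ with $\max(|\alpha|,|\beta|)=\kappa$. If $|\alpha|\le\kappa/(2n^3)$ and $|\xi|\le n^3$, its absolute value is at least $\kappa/2$. If $|\alpha|$ is larger, its absolute value is below $e^{-n^3}\kappa$ with probability at most $4\phi n^3e^{-n^3}$. There are at most $n^2$ entries and $4^{n+1}$ minors. The total failure probability is thus at most $e^{-n^2}\le n^{-k^3}$. ∎

## 3 Online Processing of Perturbed Constraints

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\phi$-perturbed $m\times d$ matrix $A$ and all fixed $b$ and $c$,*

$$\mathbb E\,H(A,b,c)\le(m\phi)^{C\min(d,\,m-d)^{1/3}} .$$

*Proof.* Section 4 defines *good* matrices, and Proposition 5 shows that $A$ is good with probability at least $1-2n^{-k^3}$. The other matrices contribute at most $2$ to the expectation. For a good matrix, Propositions 8 and 9 cut every monotone path into $n^{O(k)}$ segments, each a single basis or *$k$-balanced*. By Proposition 7, each of these has $n^{O(k)}$ bases. ∎

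Now regard the rows as a pool of constraints. A *subsystem* asserts that some of the slacks are nonnegative, some nonpositive, and some zero. A *call* runs the primal or dual simplex method on a subsystem, from any primal or dual feasible basis respectively, under any pivot rule. It maximizes or minimizes either $c\cdot x$ or the slack of a constraint outside the subsystem. The second kind of objective is how an online solver such as that of [18] admits a new assertion.

**Corollary 1.** *Let $A$ be $\phi$-perturbed, let $c\ne0$, and let $b$ have no zero entry. The maximum number of pivots over all calls has expectation at most $(m\phi)^{O(d^{1/3})}$.*

*Proof.* Almost surely, for each objective, the multipliers in a basis of a call and the slacks outside it are all nonzero. By Proposition 1(2), every pivot then changes the objective, so a call follows a monotone path or its reverse. For the slack of constraint $o$, condition on $a_o$ and apply Theorem 1 to the other rows. Sum over the $m+1$ objectives. ∎

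Since the maximum is inside the expectation, the bound holds however assertions and retractions are chosen. The exponent cannot be lowered.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $d$ be sufficiently large, $m\ge2d$, and $r=\lfloor\gamma d^{1/3}\rfloor$. Let $A,b,c$ have independent standard Gaussian entries. With probability at least $0.99$, some subsystem of $2r$ inequalities and $d-r$ equalities has a feasible basis from which both Bland's rule and Dantzig's rule take $2^r-1$ strictly improving pivots to maximize $c\cdot x$.*

The proof is in Section 7.

## 4 Excluding Steep Lists

A *test* at a basis $B$ is a function $y_B(i)$ with $i\in B$, or $s_B(f)$ with $f\notin B$, that is not identically zero as a function of $A$. It is a quotient of two minors, so it is nonzero at every regular matrix. If $\mathrm{val}(B)\neq0$ at some matrix, then $c\ne0$ and $x_B\ne0$ there, and all of these functions are tests.

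Let $G(\tau)$ be the gradient of $\ln|\tau|$. By Proposition 1(3),

$$G(y_B(i))=-y_B\,\frac{u_{B,i}^T}{y_B(i)},\qquad G(s_B(f))=-\frac{z_{B,f}}{s_B(f)}\,x_B^T. \tag{1}$$

Let $\Lambda=n^{C_0k}$, where the constant $C_0\ge10$ is fixed in Proposition 5. A list of tests is *steep* at $A$ if each gradient in it has distance at least $\Lambda$ from the span of the preceding ones. Any one long list is unlikely to be steep. We define a family of lists that is small enough for a union bound, although it depends on $A$. Its definition does not involve $\Lambda$.

**Decoders.** Let $\Gamma$ be a list of at most $2R$ tests, and let $1\le h\le k$. A *decoder* of level $h$ has the following discrete data:

- a *side*, which is either the multiplier side, with $p=m$, or the slack side, with $p=d$;
- a map $\Pi:\mathbb R^{m\times d}\to\mathbb R^{p\times k}$ that keeps $k$ specified columns, after first transposing on the slack side;
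- a set $I$ of at most $2hk$ positions in a $p\times h$ matrix, and a column index $j\le h$.

Its real data are $W\in\mathbb R^{k\times h}$, $\theta\in\mathbb R^I$, and $\omega\in\mathbb R$.

At a regular matrix $A$, let $Q$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{\Pi G(\tau):\tau\in\Gamma\}$. Suppose that the least squares problem

$$\text{minimize }\|Q(VW^T)\|\quad\text{over }V\in\mathbb R^{p\times h}\text{ with }V|_I=\theta \tag{2}$$

has a unique solution, and let $v^*$ be its column $j$. On the multiplier side, the decoder outputs $\{e:|v^*(e)|\ge1/2\}$. On the slack side, it outputs $\{e:|(\omega b-Av^*)(e)|<1/2\}$.

A basis is *$h$-named* by $\Gamma$ at $A$ if its symmetric difference with the output of some decoder of level $h$ has at most $9hk$ elements.

**Proposition 4.** *Fix $\Gamma$, $h$, an integer $1\le t\le2R$, and an affine space of matrices of dimension $\rho$. The number of $t$-tuples of bases that are all $h$-named by $\Gamma$ at a common regular matrix in this space is $n^{O(\rho+thk)}$.*

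*Proof.* Fix the discrete data of the $t$ decoders and the ranks of their projections $Q$. There are $n^{O(thk)}$ choices.

Each $Q$ projects onto the kernel of a symmetric matrix $S$, the sum of the outer products of the vectorized matrices $\Pi G(\tau)$. If this kernel has dimension $q$, write the characteristic polynomial of $S$ as $x^q\chi(x)$. Then $Q=\chi(S)/\chi(0)$. The solution of (2) is obtained from $Q$ by applying Cramer's rule to the normal equations.

Each $v^*$ is therefore given by a fixed rational formula of degree $n^{O(1)}$ in $A$ and the real data. The outputs are determined by the signs of $tm$ polynomials of degree $n^{O(1)}$ in $\rho+O(thk)$ variables. So there are $n^{O(\rho+thk)}$ tuples of outputs, each of which names $n^{O(thk)}$ tuples of bases. ∎

**Admissible Lists.** A *construction* at $A$ begins with the empty list and an arbitrary basis, its *origin*. Each *round* proceeds as follows.

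1. Choose a level $h$ and a sequence of *anchors*. Each anchor is the origin or is $h$-named by the list held at the start of the round.
2. For each anchor, pick a block of at least $h/2$ tests at bases within distance $2k$ of it.
3. Append these blocks to the list, or replace the list by them.

A list is *admissible* at $A$ if some construction produces it in at most $2k$ rounds, picking at most $2R$ tests in all. A matrix is *good* if it is regular and every admissible steep list has fewer than $R$ tests.

**Proposition 5.** *For a sufficiently large absolute constant $C_0$, a $\phi$-perturbed matrix is good with probability at least $1-2n^{-k^3}$.*

*Proof.* Suppose that $A$ is regular but not good. The first $R$ gradients of some admissible list then span a parallelepiped of volume at least $\Lambda^R$. By the Cauchy–Binet formula, there is a set $J$ of $R$ entries of $A$ on which their determinant is at least $(\Lambda/n)^R$ in absolute value. There are at most $n^{2R}$ such sets. Fix $J$ and condition on the other entries. This leaves an affine space of dimension $R$.

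We first count the lists that are admissible at some regular matrix in this space. There are at most $n^{k^3}$ origins. A round that picks $a$ tests has at most $2a/h$ anchors, and there are $n^{O(k)}$ tests within distance $2k$ of an anchor. Given the origin and the preceding list, Proposition 4 bounds the number of outcomes of the round by $n^{O(R+ak)}$. Multiply over at most $2k$ rounds, and sum over the ways of distributing at most $2R$ tests among them. This gives $n^{C_1k^3}$ lists, where $C_1$ does not depend on $C_0$.

Now fix one list with first tests $\tau_1,\dots,\tau_R$, and put $\Phi=(\ln|\tau_1|,\dots,\ln|\tau_R|)$. Let $E$ be the set of regular matrices in the affine space with $|\det D\Phi|\ge(\Lambda/n)^R$. By regularity, $\Phi(E)$ lies in a cube of side $4n^5$. A point of $E\cap\Phi^{-1}(w)$ is a nonsingular solution of one of the $2^R$ systems $\tau_j=\pm e^{w_j}$. These have degree at most $n$ after clearing denominators, so there are at most $(2n)^R$ such points. The area formula gives $\mathrm{vol}(E)\le(8n^7/\Lambda)^R$.

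The conditional density is at most $\phi^R$, and all the events involved are semialgebraic and hence measurable. The probability that $A$ is regular but not good is thus at most

$$n^{C_1k^3}\,(n^{11}/\Lambda)^R .$$

This is at most $n^{-k^3}$ when $C_0\ge C_1+12$. Proposition 3 completes the proof. ∎

In the next two sections $A$ is a fixed good matrix, and no further probability is used. Note that $\Lambda\ge n^{30}$.

## 5 Bounding Balanced Segments

For $1\le g\le\nu$, let $\lambda_g(B)$ be the $g$-th smallest of the numbers $|y_B(i)|$ with $i\in B$. Let $\beta_g(B)$ be the $g$-th smallest of the numbers $|s_B(f)|$ with $f\notin B$. Put

$$D_g(B)=\lambda_g(B)\,\beta_g(B).$$

A segment of range $\delta$ is *$g$-balanced* if each of its bases has nonzero value and satisfies $D_g(B)\ge\Lambda^7\delta$.

The first basis of a segment is a *breakpoint*. After each breakpoint, the next one is the first basis at distance $2k$ from it, if there is one. A *piece* is the part between two consecutive breakpoints, including both. Every basis of the segment is within distance $2k$ of a breakpoint.

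The *gain* of a piece over a steep list $\Gamma$ is the largest number of tests at its bases that can be appended to $\Gamma$ while keeping it steep. Extending $\Gamma$ cannot increase the gain.

We first show that travelling a distance $2k$ with little improvement produces $k$ strongly independent gradients.

**Lemma 1.** *Every piece of a $g$-balanced segment has $k$ tests $\tau_1,\dots,\tau_k$, at bases $B_1,\dots,B_k$, and a map $\Pi$ of one of the two sides, such that:*

1. *$\Pi G(\tau_j)=-v_jw_j^T$, where $v_j=y_{B_j}/\lambda_g(B_j)$ on the multiplier side and $v_j=x_{B_j}/\beta_g(B_j)$ on the slack side.*
2. *All singular values of the $k\times k$ matrix with columns $w_j$ are at least $\Lambda^3/n^2$.*

*Proof.* Index the pivots of the piece by $t$. If pivot $t$ goes from $B$ to $B-i+f$, let $\Delta_t>0$ be its improvement, and put

$$u_t=\lambda_g(B)\frac{u_{B,i}}{y_B(i)},\qquad z_t=\beta_g(B)\frac{z_{B,f}}{s_B(f)},\qquad \epsilon_t=\frac{\Delta_t}{D_g(B)} .$$

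Balance gives $\sum_t\epsilon_t\le\Lambda^{-7}$. Let $B^-$ and $B^+$ be the first and last bases of the piece. By Proposition 1(2),

$$P_{B^+}-P_{B^-}=\sum_t\epsilon_t\,Au_tz_t^T .$$

Let $U\subseteq\mathbb R^d$ and $Z\subseteq\mathbb R^m$ be subspaces of dimension less than $k$. Since $|B^+\setminus B^-|=2k$, some unit vector $w$ supported on $B^+\setminus B^-$ is orthogonal to both $AU$ and $Z$. We have $w^TP_{B^+}=w^T$ and $P_{B^-}w=0$. Hence

$$1=\sum_t\epsilon_t\,(w\cdot Au_t)(w\cdot z_t)\le n^4\Lambda^{-7}\max_t\ \mathrm{dist}(u_t,U)\,\mathrm{dist}(z_t,Z).$$

So there cannot be both a $U$ within distance $\Lambda^3$ of every $u_t$ and a $Z$ within distance $\Lambda^3$ of every $z_t$. One of the two families therefore has, for every subspace of dimension less than $k$, a member at distance at least $\Lambda^3$ from it.

From this family choose $k$ vectors that span the largest volume. By maximality, each has distance at least $\Lambda^3$ from the span of the others. The matrix with these columns thus has all singular values at least $\Lambda^3/\sqrt k$. By Proposition 2, we can restrict it to $k$ rows at the cost of a factor $\sqrt{mk}$. Let $w_1,\dots,w_k$ be the restricted vectors, and let $\Pi$ keep these coordinates. Take the corresponding tests $y_B(i)$ or $s_B(f)$. Equation (1) gives the first claim. ∎

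The next lemma is the main step. It says that a piece of small gain can be located from the tests already collected.

**Lemma 2.** *Let $\Gamma$ be a steep list of at most $R$ tests, and let $1\le h\le k$ and $g\le hk$. If a piece of a $g$-balanced segment has gain less than $h$ over $\Gamma$, then both of its breakpoints are $h$-named by $\Gamma$.*

*Proof.* Apply Lemma 1, and let $Q$ be the projection determined by $\Gamma$ and $\Pi$. The kernel of $Q$ has dimension at most $R$. Form $\lfloor k/h\rfloor\ge k/(2h)$ disjoint groups of $h$ indices. For a group $\alpha$, let $W_\alpha$ have the columns $w_j$ with $j\in\alpha$, and define

$$M_\alpha(V)=Q(VW_\alpha^T),\qquad V\in\mathbb R^{p\times h}.$$

Let $K_\alpha$ be spanned by the right singular vectors of $M_\alpha$ with singular values below $\Lambda^2$, including zero.

*Choosing a group.* Take $V_\alpha\in K_\alpha$ with $\sum\|V_\alpha\|^2=1$, and put $T=\sum V_\alpha W_\alpha^T$. Then $\|T\|\ge\Lambda^3/n^2$ by Lemma 1, whereas $\|QT\|\le\sqrt k\,\Lambda^2$. So $T\neq QT$. The linear map $(V_\alpha)\mapsto T-QT$ is therefore an injection of $\bigoplus K_\alpha$ into $\ker Q$. Hence some group has $\dim K_\alpha\le2hR/k=2hk$. We fix this group and drop the subscript.

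*Choosing the positions.* Proposition 2 gives a set $I$ of at most $2hk$ positions with $\|V\|\le2n\|V|_I\|$ for all $V\in K$. Suppose that $E|_I=0$, and write $E=E_1+E_2$ with $E_1\in K$ and $E_2\perp K$. Then $\|E_1\|\le2n\|E_2\|$ and $\|M(E)\|\ge\Lambda^2\|E_2\|$. Thus

$$\|E\|\le3n\Lambda^{-2}\|M(E)\|\qquad\text{whenever }E|_I=0. \tag{3}$$

In particular, problem (2) has a unique solution for this $W$ and $I$.

*Decoding.* Appending the $h$ tests of the group to $\Gamma$ does not give a steep list. So there are coefficients $\zeta_l$, one of which is $\zeta_j=1$, such that $\sum_l\zeta_lG(\tau_l)$ is within $\Lambda$ of the span of the gradients of $\Gamma$. The matrix $V$ with columns $\zeta_lv_l$ then satisfies $\|M(V)\|\le\Lambda$.

Let $V^*$ solve (2) with $\theta=V|_I$. Then $\|M(V-V^*)\|\le2\Lambda$, and (3) gives $\|V-V^*\|\le6n/\Lambda$. The column $v^*$ of $V^*$ corresponding to $j$ is thus within $6n/\Lambda$ of $v_j$.

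Write $B=B_j$. On the multiplier side, $v_j$ vanishes outside $B$ and has absolute value at least $1$ on all but at most $g$ elements of $B$. On the slack side, take $\omega=1/\beta_g(B)$. Then $\omega b-Av^*$ is within $6n^5/\Lambda<1/2$ of $s_B/\beta_g(B)$. The latter vanishes on $B$ and has absolute value at least $1$ on all but at most $g$ of the other elements.

In both cases the output differs from $B$ in at most $g\le hk$ elements. Each breakpoint is within distance $4k$ of $B$, so it differs from the output in at most $hk+8k\le9hk$ elements. ∎

**Proposition 6.** *Let a segment be $g$-balanced with $g\le R$, and take its first basis as origin. A construction with fewer than $k$ rounds, picking fewer than $R$ tests, produces a steep list over which every piece has gain less than $k$.*

*Proof.* Visit the pieces in order. While the current piece has gain at least $k$, use a round of level $k$ to append $k$ of its tests, keeping the list steep. The anchor is the first breakpoint of the piece. It is either the origin or the last breakpoint of the preceding piece. That piece has gain less than $k$, so its breakpoints are $k$-named by Lemma 2. After $k$ rounds we would have an admissible steep list of $R$ tests, which is impossible for a good matrix. ∎

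**Proposition 7.** *A $k$-balanced segment has $n^{O(k)}$ bases.*

*Proof.* Start with the list from Proposition 6 and with $h=k$. Suppose that $h\ge2$ and that every piece has gain less than $h$. By Lemma 2, the breakpoints of all pieces are $h$-named by the current list. As long as some piece has gain at least $\lceil h/2\rceil$, append that many of its tests, keeping the list steep.

These blocks together form a *single* round of level $h$, because their anchors were named before the first block was added. Afterwards every piece has gain less than $\lceil h/2\rceil$, and we repeat with this smaller value.

Fewer than $2k$ rounds are used in all. The list never reaches length $R$, since at the first such moment it would be admissible and steep. We therefore arrive at $h=1$. Now every breakpoint is the origin or is $1$-named. By Proposition 4 with $\rho=0$ and $t=1$, there are $n^{O(k)}$ such bases. Every basis of the segment is within distance $2k$ of one of them. ∎

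## 6 Cutting a Path into Balanced Segments

We cut a path twice, first into $R$-balanced segments and then into $k$-balanced ones. Both cuts use the following two lemmas.

**Lemma 3.** *Let $\Sigma$ be a set consisting of $0$ and some values of bases on a segment. Suppose that every basis $B$ of the segment satisfies $\mathrm{dist}(\mathrm{val}(B),\Sigma)\le\Lambda^5D_g(B)$. Then the segment can be cut into at most $|\Sigma|\Lambda^{13}$ segments, each a single basis or $g$-balanced.*

*Proof.* A basis with value in $\Sigma$ forms its own segment. Classify every other basis by the nearest point $\sigma\in\Sigma$ (the smaller in case of a tie), the sign of $\mathrm{val}(B)-\sigma$, and $j=\lfloor\log_2|\mathrm{val}(B)-\sigma|\rfloor$. Divide each class further by intervals of values of length $2^j\Lambda^{-12}$. The resulting classes are segments by monotonicity. They are $g$-balanced because $D_g(B)\ge2^j\Lambda^{-5}$.

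It suffices to show that at most $n^7$ values of $j$ occur. By Proposition 1(2), the improvement from $B$ to $B'=B-i+f$ is

$$\pm\frac{\det\left(\begin{smallmatrix}A_{B-i}\\c^T\end{smallmatrix}\right)\ \det\,(A\mid b)_{B+f}}{\det A_B\ \det A_{B'}} .$$

The largest coefficients of these four minors are $\|c\|_\infty$, some $|b_e|$, $1$, and $1$. Similarly, $\mathrm{val}(B)$ is a quotient of two minors whose largest coefficients are some $|b_e|\|c\|_\infty$ and $1$. Each $|\mathrm{val}(B)-\sigma|$ is either $|\mathrm{val}(B)|$ or a sum of at most $n^{k^3}$ improvements. By regularity, its logarithm is within $5n^5$ of one of the at most $m$ numbers $\ln(|b_e|\|c\|_\infty)$. The bound follows. ∎

**Lemma 4.** *Let $\Gamma$ be steep and $\mathrm{val}(B)\ne0$.*

1. *Suppose that the columns of all gradients of $\Gamma$ lie in a subspace $Y$ with $\mathrm{dist}(y_B,Y)\ge\Lambda^2\lambda_g(B)$. Then $\Gamma$ stays steep when the $g$ multipliers of $B$ of least absolute value are appended.*
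2. *Suppose that their rows lie in a subspace $X$ with $\mathrm{dist}(x_B,X)\ge\Lambda^2\beta_g(B)$. Then the same holds for the $g$ slacks outside $B$ of least absolute value.*

*Proof.* For (1), let $w$ be the unit vector along the component of $y_B$ orthogonal to $Y$, and let $y_B(i)$ be an appended test. The functional $G\mapsto w^TGa_i$ has norm at most $n^4$. It vanishes on the gradients of $\Gamma$, and on those of the other appended tests because $a_i\cdot u_{B,i'}=0$ for $i'\ne i$. On $G(y_B(i))$ its absolute value is $\mathrm{dist}(y_B,Y)/|y_B(i)|\ge\Lambda^2$.

For (2), take $w$ along the component of $x_B$ orthogonal to $X$, and use $G\mapsto(Gw)(f)$ for the test $s_B(f)$. ∎

**Proposition 8.** *Every monotone path can be cut into at most $\Lambda^{13}$ segments, each a single basis or $R$-balanced.*

*Proof.* Let $\mathrm{val}(B)\neq0$. Any $R$ tests at $B$ form an admissible list with origin $B$, so they are not steep. Apply Lemma 4 to the empty list and the zero subspaces. It gives $\|y_B\|<\Lambda^2\lambda_R(B)$ and $\|x_B\|<\Lambda^2\beta_R(B)$. Hence $|\mathrm{val}(B)|=|y_B^TAx_B|\le\Lambda^5D_R(B)$. Now use Lemma 3 with $\Sigma=\{0\}$. ∎

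**Proposition 9.** *Every $R$-balanced segment can be cut into $n^{O(k)}$ segments, each a single basis or $k$-balanced.*

*Proof.* By Proposition 6 and Lemma 2, we can construct a list such that every breakpoint is the origin or is $k$-named.

Choose bases of the segment greedily, requiring that $y_B$ have distance at least $\Lambda^2\lambda_k(B)$ from the span $Y$ of the multiplier vectors chosen before. Suppose that $k$ bases could be chosen. By Lemma 4, the $k$ smallest multipliers of each would form a steep list of $R$ tests. This list would be admissible, since one more round of level $k$ could replace the constructed list by it. So the process stops with $\dim Y<k$.

The same argument for the slacks gives a subspace $X$ with $\dim X<k$. Put $S=\mathbb Rb+AX$, so that $\dim S\le k$. Every basis of the segment now satisfies

$$\mathrm{dist}(y_B,Y)\le\Lambda^2\lambda_k(B),\qquad \mathrm{dist}(s_B,S)\le n^4\Lambda^2\beta_k(B).$$

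Give each basis $B$ a *signature* $(I_0,I_1)$. Here $I_0$ is obtained from Proposition 2 for $Y$ and the complement of $B$, and $I_1$ is obtained for $S$ and $B$. There are $n^{O(k)}$ signatures.

Let $B$ and $B'$ have the same signature. Then $y_{B'}$ vanishes on $I_0$. Its nearest point in $Y$ therefore has norm at most $\Lambda^2\lambda_k(B')$ on $I_0$, and at most $n$ times this outside $B$. It follows that $y_{B'}$ has norm at most $(n+1)\Lambda^2\lambda_k(B')$ outside $B$. Likewise, $s_B$ vanishes on $I_1$, so it has norm at most $(n+1)n^4\Lambda^2\beta_k(B)$ on $B'$. Proposition 1(1) gives

$$|\mathrm{val}(B')-\mathrm{val}(B)|\le\Lambda^5\lambda_k(B')\beta_k(B).$$

Multiplying this by the same inequality with $B$ and $B'$ exchanged, we obtain

$$|\mathrm{val}(B')-\mathrm{val}(B)|\le\Lambda^5\sqrt{D_k(B)D_k(B')} .$$

For each signature that occurs, choose a basis $B'$ with the least $D_k$. Let $\Sigma$ consist of their values and $0$. Then $\mathrm{dist}(\mathrm{val}(B),\Sigma)\le\Lambda^5D_k(B)$ throughout the segment, and Lemma 3 applies. ∎

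This completes the proof of Theorem 1.

## 7 Generating Hard Subsystems

Let $A,b,c$ have independent standard Gaussian entries, with $m\ge2d$. In this section $s_e$ denotes the slack of constraint $e$ as a function of $x$.

Fix $r<d$, and assert as equalities a set $E$ of $d-r$ constraints outside $\{1,\dots,2r\}$. On the resulting affine space we almost surely have a tableau

$$(c\cdot x,\ s_2,s_4,\dots,s_{2r})^T=T_E\,(1,\ s_1,s_3,\dots,s_{2r-1})^T .$$

We say that $T_E$ *matches* a matrix $T$ *to $L$ bits* if their entries differ by at most $2^{-L}$ after we add a constant to the objective and multiply the first column of $T_E$ by a positive number. The second operation only rescales the feasible region.

**Theorem 3.** *Let $A,b,c$ be standard Gaussian with $m\ge2d$, and let $1\le r<d$ and $L\ge r$. Let $T$ be a fixed $(r+1)\times(r+1)$ matrix with entries in $[-2^L,2^L]$. With probability at least $1-O(r^2L/d)$, some $T_E$ matches $T$ to $L$ bits.*

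*Proof.* We may assume that $r^2L/d$ is below a small constant. Put $p=r+1$, and regard affine forms as vectors in $\mathbb R^{d+1}$. Give the objective an independent Gaussian constant term. Scale the constant form $1$ by the length of an independent Gaussian vector in $\mathbb R^{d+1}$. After a common uniformly random rotation, all the forms are independent standard Gaussian vectors, and their linear relations are unchanged. We write $T_E$ for the tableau of these modified forms.

*The law of one tableau.* Let $\left(\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right)$ be a $2p\times p$ matrix with independent $N(0,S)$ columns. Substitute $X_2=ZX_1$ and integrate over $X_1$. This shows that $Z=X_2X_1^{-1}$ has density

$$\eta_p\,\det(S)^{-p/2}\,\det\!\left(\left(\begin{smallmatrix}I\\Z\end{smallmatrix}\right)^{T}S^{-1}\left(\begin{smallmatrix}I\\Z\end{smallmatrix}\right)\right)^{-p}, \tag{4}$$

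as in [8]. Here $\eta_p=(2\pi)^{-p^2/2}\,\mathbb E|\det X|^p$ for a standard Gaussian $p\times p$ matrix $X$. Since $\mathbb E(\det X)^2=p!$, we have $\eta_p\ge(2\pi)^{-p^2/2}$.

Let $\mu$ be this law for $S=I$. The forms in $E$ have a common kernel of dimension $p$. The $2p$ forms of the tableau restrict to independent standard Gaussian forms on it, so $T_E$ has law $\mu$. Let $\mathcal O$ be the set of matrices within $2^{-L}$ of $T$ in every entry. By (4), $\mu(\mathcal O)\ge2^{-O(r^2L)}$.

*A family of subsystems.* Form $d-r$ disjoint pairs of constraints outside $\{1,\dots,2r\}$. The greedy (Gilbert–Varshamov) construction gives a binary code of length $d-r$, with distance at least $d/8$ and with $M\ge2^{d/12}$ words. Each word selects one constraint from every pair, and so defines a set $E$.

*The law of two tableaux.* Take two such sets $E\ne E'$. The forms in $E\cap E'$ have a common kernel of dimension $N=p+|E\setminus E'|\ge d/8$. On it, the $2p$ tableau forms are the rows of a standard Gaussian $2p\times N$ matrix $G$.

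Within this kernel, the kernels of $E$ and $E'$ are independent uniform subspaces of dimension $p$, independent of $G$. They can be represented as column spaces of Gaussian matrices. Given $G$, the tableaux $T_E$ and $T_{E'}$ are therefore independent, and each has density (4) with $S=GG^T$.

Their conditional density relative to $\mu$ is

$$f(Z)=\det(S)^{-p/2}\det(U^TS^{-1}U)^{-p},$$

where the columns of $U$ are an orthonormal basis of the graph of $Z$. The law of $S$ is orthogonally invariant, so in computing moments we may let $U$ select the last $p$ coordinates.

Let $\rho_i$ be the squared distance of row $i$ of $G$ from the span of the preceding rows. These are independent chi-square variables with $N-i+1$ degrees of freedom. The Schur complement formula gives $f^2=\prod_{i\le p}(\rho_{p+i}/\rho_i)^p$. A chi-square variable with $a>2p$ degrees of freedom has $p$-th moment $\prod_{j=0}^{p-1}(a+2j)$ and $(-p)$-th moment $\prod_{j=1}^p(a-2j)^{-1}$. Hence, for every $Z$,

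$$\mathbb E f(Z)^2\le\left(\frac{N+2p}{N-3p}\right)^{p^2}=1+O(r^3/d).$$

By the Cauchy–Schwarz inequality,

$$\Pr[T_E,T_{E'}\in\mathcal O]=\mathbb E\Bigl(\int_{\mathcal O}f\,d\mu\Bigr)^2\le\bigl(1+O(r^3/d)\bigr)\,\mu(\mathcal O)^2 .$$

By Chebyshev's inequality, the probability that no $T_E$ in the family lies in $\mathcal O$ is at most $1/(M\mu(\mathcal O))+O(r^3/d)$. The first term is $2^{-\Omega(d)}$, and the claim follows. ∎

Among the independent variables with a positive coefficient in the objective, Bland's rule increases the one of least index. Dantzig's rule increases the one with the largest coefficient.

*Example 1.* The following is a scaled Klee–Minty cube. Put $t_0=0$, and maximize $t_r$ subject to

$$s_{2j-1}=9^j(t_j-t_{j-1}/3)\ge0,\qquad s_{2j}=9^j(1-t_j-t_{j-1}/3)\ge0\qquad(1\le j\le r).$$

At a vertex, exactly one slack of each pair vanishes. Put $\sigma_j=1$ if it is $s_{2j}$ and $\sigma_j=0$ otherwise. Let $\epsilon_j$ be the parity of $\sigma_j+\dots+\sigma_r$. The coefficient of the vanishing slack of pair $j$ in the objective is $(-1)^{\epsilon_j}3^{-r-j}$.

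Both rules therefore choose the least $j$ with $\epsilon_j=0$. The pivot flips $\sigma_j$, and hence flips $\epsilon_1,\dots,\epsilon_j$. This increments the binary number $\epsilon_r\cdots\epsilon_1$. From $\sigma=0$, both rules take $2^r-1$ pivots.

*Proof of Theorem 2.* Apply Theorem 3 with $L=8r$ to the initial tableau of Example 1. For small $\gamma$, it succeeds with probability at least $0.99$. It remains to check that the example tolerates the error.

Write the forms in the variables $t_j$, and divide pair $j$ by $9^j$. The error changes the coefficients of each form by $O(9^r2^{-8r})=o(3^{-r})$ in total. In the exact example, the vertices lie in $[0,1]^r$ and their nonzero slacks, after this division, are at least $1/3$. The inverse of each of the $2^r$ basis matrices has absolute row sums at most $3/2$.

For large $r$, these bases thus remain feasible and nondegenerate, and each of their objective coefficients changes by a factor $1+o(1)$. Bases that differ in one pair are still joined by an edge of the feasible region. Both rules therefore follow the same path as before. ∎

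## 8 Conclusions

Independent perturbation of all matrix entries bounds the expected length of the longest strictly improving pivot sequence by $(m\phi)^{O(d^{1/3})}$. The bound needs no information about the rule, the starting basis, or the subsystem, so it applies to all the optimization calls of an online solver together. For adaptively chosen subsystems, it is the right bound up to a logarithmic factor in the exponent. In particular, Bland's rule is not polynomial in this setting even on Gaussian constraints.

The upper bound does not cover procedures without a monotone objective, such as the feasibility check of Dutertre and de Moura [10]. It fails for perturbations that preserve zeros [4]. The lower bound selects its subsystem from exponentially many candidates, and we do not know whether an efficient search can find one that is equally hard. It also does not decide whether Bland's or Dantzig's rule is polynomial on a single random program with a prescribed start.
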